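\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dvg}{\operatorname{div}_p}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Halfway to the Prox:\\ A Sharp Limit for Proximal Diffusion Models at Any Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal diffusion models alternate noise injection with a denoiser trained by proximal matching. Their guarantee, $\widetilde{\mathcal O}(d/\sqrt\varepsilon)$ steps for accuracy $\varepsilon$ in KL divergence, concerns the limit in which the bandwidth $\zeta$ of the training loss vanishes. We determine how far this rate can be improved when the time grid, the bandwidths and the times at which the denoiser is queried are all tuned. Our starting point is an identity: at bandwidth $\zeta$, the optimal denoiser performs exactly one step of the $\theta$-method, with $\theta=2/(2+d\zeta^2)$. We prove that every such tuning needs $\widetilde\Omega((d/\varepsilon)^{1/4})$ steps on targets with Lipschitz scores and polynomially bounded second moment, even with exact denoisers. The bandwidth $\zeta=\sqrt{2/d}$, with queries at midpoints, attains this bound, with no assumption on third derivatives and no early stopping. If $\theta$ stays a fixed distance above $1/2$, or a fixed distance below it, then $\widetilde\Omega(\sqrt{d/\varepsilon})$ steps are necessary. Thus exact proximal operators and posterior means are both polynomially suboptimal for this sampler.
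\end{abstract}

\section{Introduction}

Most diffusion samplers discretize a reverse-time stochastic differential equation explicitly, through the score of the noisy data \citep{song}. \citet{fang} proposed an implicit alternative, \texttt{ProxDM}, in which each step adds noise and then applies a proximal operator of the log-density. Assuming that the log-densities have Lipschitz gradients and Hessians, they showed that $\widetilde{\mathcal O}(d/\sqrt\varepsilon)$ steps give accuracy $\varepsilon$ in KL divergence.

These operators are learned with the proximal matching loss \citep{lpn}, which has a bandwidth $\zeta$ and recovers the proximal operator as $\zeta\to0$. From this viewpoint a positive bandwidth is an approximation to be annealed away, and \citet{fang} list the best way of scheduling it as an open question. Yet the bandwidth changes the map that is learned, and hence the numerical method that is run. This leads to the question we study.
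\begin{center}
\fbox{How fast can a proximal diffusion model be if its bandwidths and times are chosen optimally?}
\end{center}
We answer it up to logarithmic factors. We first show that the bandwidth interpolates exactly between forward and backward discretization. Our main result is a lower bound of order $d/N^4$, up to logarithms, on the KL error after $N$ steps. It allows irregular grids and a different bandwidth and query time at every step. We then construct a schedule that attains it. The best step complexity is therefore $\widetilde\Theta((d/\varepsilon)^{1/4})$, and reaching it requires a denoiser that is \emph{not} the proximal operator of the log-density. We discuss related work as the relevant statements appear.

\section{Background}

\paragraph{Diffusion and probability flow.} Let $p_0$ be the target on $\bR^d$ and let $p_t=p_0*\cN(0,tI)$. The probability flow ODE
\begin{equation}\label{eq:flow}
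x'(t)=-\tfrac12\nabla\ln p_t(x(t))
\end{equation}
transports these distributions into one another \citep{song}. We work with the variance-exploding form of \texttt{ProxDM} \citep[Appendix F]{fang}. On a grid with steps $\gamma_k=t_k-t_{k-1}$, it reads
\[
X_{k-1}=\prox_{-\gamma_k\ln p_{t_{k-1}}}(X_k+\sqrt{\gamma_k}\,z_k),\qquad z_k\sim\cN(0,I),
\]
where $\prox_g(y)=\arg\min_w g(w)+\frac12\|w-y\|^2$.

\paragraph{Proximal matching.} Draw $X\sim p_\tau$ and $Y\mid X\sim\cN(X,\lambda I)$. The normalized objective of \citet[Section 3.3]{fang} trains a denoiser $f(\cdot\,;\tau,\lambda)$ by minimizing
\begin{equation}\label{eq:pm}
\bE\left[1-\exp\left(-\frac{\|f(Y;\tau,\lambda)-X\|^2}{d\zeta^2\lambda}\right)\right].
\end{equation}
Its minimizer over all maps is the mode of a Gaussian-smoothed posterior \citep[Proposition 4.1]{xu}. Under suitable conditions it tends to $\prox_{-\lambda\ln p_\tau}$ as $\zeta\to0$ \citep{lpn}.

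\section{Proximal diffusion at a finite bandwidth}

The smoothed mode can be described exactly.

\begin{proposition}\label{prop:theta}
Let $\zeta,\lambda>0$ and $\tau\ge0$. Set $\theta=2/(2+d\zeta^2)$ and $s=\tau+(1-\theta)\lambda$. The minimizers of \eqref{eq:pm} are, up to null sets, the maps
\begin{equation}\label{eq:f}
f_\theta(y;\tau,\lambda)=y+\theta^{-1}\left(\prox_{-\theta\lambda\ln p_s}(y)-y\right).
\end{equation}
In particular, $x=f_\theta(y;\tau,\lambda)$ satisfies
\begin{equation}\label{eq:theta}
x=y+\lambda\nabla\ln p_s\big(\theta x+(1-\theta)y\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $b=d\zeta^2\lambda/2=\lambda(1-\theta)/\theta$ and $w=\theta x+(1-\theta)y$. For every $u$,
\[
\frac{\|y-u\|^2}{2\lambda}+\frac{\|x-u\|^2}{2b}=\frac{\|w-u\|^2}{2(1-\theta)\lambda}+\frac{\|w-y\|^2}{2\theta\lambda}.
\]
Given $Y=y$, an optimal output $x$ maximizes the $p_\tau(du)$-integral of the exponential of minus the left side. By the identity, this integral is proportional to $p_s(w)\exp(-\|w-y\|^2/(2\theta\lambda))$. This proves \eqref{eq:f}, and stationarity in $w$ gives \eqref{eq:theta}.
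\end{proof}

Equation \eqref{eq:theta} is the $\theta$-method of numerical analysis. We include its two endpoints: $f_1$ is the exact proximal operator, and $f_0(y;\tau,\lambda)=y+\lambda\nabla\ln p_{\tau+\lambda}(y)$ is the posterior mean. This gives the following family of samplers.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (\texttt{ProxDM} with a general schedule)\\[2pt]
\textbf{Input:} A grid $0=t_0<\dots<t_N$, query times $\tau_k\in[0,t_k]$, and parameters $\theta_k\in[0,1]$.\\
Draw $X_N\sim\cN(0,(1+t_N)I)$. For $k=N,\dots,1$, draw $z_k\sim\cN(0,I)$ and set
\[
Y_k=X_k+\sqrt{\gamma_k}\,z_k,\qquad X_{k-1}=f_{\theta_k}(Y_k;\tau_k,\gamma_k).
\]
\textbf{Output:} $X_0$, whose law we denote by $q$.
\end{minipage}}
\end{center}

\paragraph{Remarks.} First, the original sampler is the case $\theta_k=1$, $\tau_k=t_{k-1}$. The experiments of \citet{fang} sit near the opposite end. Their final bandwidths give $\theta\le1/99$ on MNIST ($d\ge784$, $\zeta=1/2$) and $\theta=1/1537$ on CIFAR10 ($d=3072$, $\zeta=1$). At the optimum of the training objective, those samplers are almost explicit.

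Second, one schedule stands out. If $X_k\sim p_{t_k}$, then $Y_k\sim p_{t_k+\gamma_k}$, and an ideal denoiser would follow \eqref{eq:flow} from time $t_k+\gamma_k$ to time $t_k-\gamma_k$. The choice
\begin{equation}\label{eq:mid}
\zeta=\sqrt{2/d}\quad(\text{that is, }\theta_k=\tfrac12),\qquad \tau_k=\tfrac12(t_{k-1}+t_k)
\end{equation}
turns \eqref{eq:theta} into $X_{k-1}=Y_k+\gamma_k\nabla\ln p_{t_k}(\frac12(X_{k-1}+Y_k))$, the implicit midpoint rule for that flow. For Langevin dynamics, the $\theta$-method and the special role of $\theta=1/2$ were studied by \citet{hodgkinson} and \citet{klatzer}. Here the training loss itself selects $\theta$, and each step still costs one evaluation.

\section{Convergence theory}

Throughout, the maps $f_\theta$ are exact. We consider the following targets.

\begin{assumption}\label{ass}
We have $\bE_{p_0}\|X\|^2\le M_2$ and $\|\nabla^2\ln p_t(x)\|_{\rm op}\le L/(1+t)$ for all $t>0$ and all $x$, where $L\ge1$.
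\end{assumption}

The Ornstein--Uhlenbeck (OU) process at time $u$, multiplied by $e^u$, has law $p_t$ with $1+t=e^{2u}$. So the second condition is the usual $L$-Lipschitz assumption on the OU scores. We call a schedule \emph{admissible} if $1+t_k\le8(1+t_{k-1})$ for all $k$. This permits every grid whose OU steps have length at most one.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\delta\in(0,1/2]$, and let $N$ be large enough in terms of $\delta$ alone. For every admissible schedule with at most $N$ steps, there is a target satisfying Assumption~\ref{ass} with $L=2$ and $M_2=2dN^{10}$ such that both statements below hold.
\begin{itemize}
\item[] \textbf{(Any schedule)} $\displaystyle \KL(p_0\|q)\ge\frac{d}{N^4\ln^CN}$.
\item[] \textbf{(Unbalanced schedules)} If all $\theta_k\ge\frac12+\delta$, or all $\theta_k\le\frac12-\delta$, or all $\tau_k=t_{k-1}$, then
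\[
\KL(p_0\|q)\ge\frac{d}{N^2\ln^CN}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Matching construction]\label{thm:upper}
Suppose Assumption~\ref{ass} holds. Use \eqref{eq:mid} on the grid $t_k=t_1(1+h)^{k-1}$, $1\le k\le N$, with $h,t_1\le1/(8L)$ and $t_N\ge1$. Then
\[
\KL(p_0\|q)\lesssim\frac{d+M_2}{t_N}+Nd(Lh)^5+dLt_1 .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. We make three comments. First, both choices in \eqref{eq:mid} matter. With the original query times, no bandwidth schedule improves on $d/N^2$ by more than logarithms. With exact proximal operators, no choice of query times does. Second, Theorem~\ref{thm:upper} needs neither the Lipschitz Hessian nor the boundary conditions of \citet{fang}. Third, a large error in a single step does not prove Theorem~\ref{thm:lower}, because a schedule has $3N$ parameters with which to cancel errors across steps. We use a wide Gaussian modulated by two weak plane waves. An accurate sampler must not create a third wave at the sum of their frequencies. From the amplitude of that wave we extract a sum of squares over the steps, in which no cancellation is possible.

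\begin{corollary}\label{cor}
Let $d\ge2$ and $\varepsilon\in(0,1)$. Under Assumption~\ref{ass}, the schedule of Theorem~\ref{thm:upper} achieves $\KL(p_0\|q)\le\varepsilon$ with
\[
N\lesssim(L\Lambda)^{5/4}(d/\varepsilon)^{1/4},\qquad \Lambda=\ln\frac{2L(d+M_2)}{\varepsilon}.
\]
For the class $L=2$, $M_2=2d(d/\varepsilon)^5$, the least number of steps with which an admissible schedule is $\varepsilon$-accurate on the whole class is $\widetilde\Theta((d/\varepsilon)^{1/4})$. For fixed $\delta$, unbalanced schedules need $\widetilde\Omega(\sqrt{d/\varepsilon})$ steps.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:upper}, take $t_1\asymp\varepsilon/(dL)$, $t_N\asymp(d+M_2)/\varepsilon$ and $h^4\asymp\varepsilon/(\Lambda dL^5)$, so that $N\lesssim\Lambda/h$. The lower bounds follow from Theorem~\ref{thm:lower}, whose targets belong to the class whenever $N\le\sqrt{d/\varepsilon}$.
\end{proof}

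For comparison, \citet{jzl} prove a rate of $\widetilde{\mathcal O}(L\sqrt{d/\varepsilon})$ for DDPM. They match it at constant $L$ with a Gaussian example for standard schedules, and leave arbitrary schedules open. The best dimension dependence we know of under a Lipschitz condition alone is $\widetilde{\mathcal O}(L(d/\varepsilon)^{1/3})$, for total variation error $\sqrt\varepsilon$ \citep{jl}. Without smoothness, \citet{jy} obtain $\widetilde{\mathcal O}(d/\varepsilon^{1/4})$ with a second-order sampler, and the optimal query complexity is $\widetilde\Theta(\sqrt d)$ for sufficiently accurate scores \citep{xp,chen}. These works allow score errors, so their setting differs from ours. In particular, the query lower bounds use inexact oracles and do not keep $L$ bounded.

Theorem~\ref{thm:lower} is closer in spirit to the order barrier for splitting methods with positive steps \citep{sheng,suzuki}. That barrier concerns one scheme repeated with a vanishing step size. Ours concerns only the law of the output, and the whole schedule may change with $N$.

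\section{Conclusions and limitations}

The bandwidth of proximal matching is a discretization parameter. Setting it to $\sqrt{2/d}$ and querying at midpoints lowers the step complexity of proximal diffusion to $\widetilde{\mathcal O}((d/\varepsilon)^{1/4})$, and no admissible schedule does better beyond logarithms.

Our results have limits. They concern population minimizers, and we report no experiments. At $\zeta=\sqrt{2/d}$ the kernel in \eqref{eq:pm} is typically exponentially small in $d$, so direct training may be hard. The lower bound is about Algorithm~1 with a schedule fixed before the target. It does not cover samplers with memory or with a different amount of injected noise. Finally, the hard targets have polynomially large variance. This costs only logarithms in Corollary~\ref{cor}, but we have not proved the lower bound under $M_2\lesssim d$, nor determined the best dependence on $L$.

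\appendix

\section{Notation}

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. In the lower bound, $N$ is large and $a\preceq b$ means $a\le b\ln^CN$. Tensors carry the Frobenius norm, and $\|U\|_2=(\bE\|U\|^2)^{1/2}$. The density of $\cN(0,vI)$ is $\varphi_v$, and $|n|=|n_1|+|n_2|$ for $n\in\mathbb Z^2$.

The proximal maps below are contained in subdifferentials of finite convex functions, so they are single-valued almost everywhere. Since each $Y_k$ has a density, ties do not affect Algorithm~1.

\section{Proof of the lower bound}\label{app:lower}

We reduce to the plane, replace the sampler by a chain with periodic coefficients, and study its response to two waves. Lemmas~\ref{lem:analytic}--\ref{lem:response} are proved in Appendix~\ref{app:aux}.

\subsection{The hard targets}

For a large constant $C_0$ and a small constant $c_0$, set
\[
m=\lceil C_0\ln N\rceil,\quad \eta=\frac1{16m^2},\quad t_*=\frac{16\ln N}{\eta},\quad \Gamma=16t_*,\quad a=\frac{c_0}{\Gamma},\quad v=N^{10}.
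\]
Note that $m,\eta^{-1},\Gamma,a^{-1}\preceq1$. Take $\xi_1,\xi_2\in\bR^2$ with
\[
\mu_i:=\|\xi_i\|^2/2\in[\eta,3],\qquad \kappa:=\xi_1\cdot\xi_2\in[-\eta,\eta].
\]
Every such triple $(\mu_1,\mu_2,\kappa)$ occurs. For $n\in\mathbb Z^2$, write $\xi_n=n_1\xi_1+n_2\xi_2$ and $\chi_n(x)=e^{\ii\xi_n\cdot x}$. Then
\begin{equation}\label{eq:gap}
\|\xi_n\|^2\ge\eta(n_1^2+n_2^2)\ge\eta|n|.
\end{equation}
For $\alpha\in[-a,a]^2$, define
\[
u_s(x)=1+2\sum_{i=1}^2\alpha_ie^{-\mu_is}\cos(\xi_i\cdot x),\qquad \pi(x)\propto\varphi_v(x)u_0(x).
\]
Gaussian conditioning shows that $\pi_s=\pi*\cN(0,sI)$ satisfies
\begin{equation}\label{eq:pis}
\pi_s(x)\propto\varphi_{v+s}(x)\,u_{\rho s}(\rho x),\qquad \rho=v/(v+s).
\end{equation}
Hence $\|\nabla^2\ln\pi_s\|_{\rm op}\le(v+s)^{-1}+Ca\rho^2\sum_i\mu_ie^{-\mu_i\rho s}\le2/(1+s)$. Also $\pi\le2\varphi_v$.

Fix the schedule $(t_k,\tau_k,\theta_k)$ and run it in the plane. Let $\err$ be the supremum, over this family, of the total variation distance between $\pi$ and the output law. Choose a $\pi$ with error at least $\err/2$. Let $p_0$ be the product of $\lfloor d/2\rfloor$ copies of it, with an extra factor $\cN(0,1)$ if $d$ is odd. This target satisfies Assumption~\ref{ass} with the stated constants. The maps $f_\theta$ act separately on the factors, so $q$ is a product, and Pinsker's inequality gives $\KL(p_0\|q)\gtrsim d\cdot\err^2$. Writing $E=\err+N^{-3}$, it therefore suffices to prove
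\begin{equation}\label{eq:goal}
N^{-2}\preceq E\ \text{ for every schedule},\qquad \delta^2N^{-1}\preceq E\ \text{ for unbalanced schedules}.
\end{equation}

If the grid ends before $t_*$, take $\alpha=0$. Each denoiser is then a scalar contraction, so the output is Gaussian with variance at most $1+2t_*$ per coordinate, and $\err\ge1/2$. We may thus let $K$ be the first index with $t_K\ge t_*$. Admissibility gives $t_K\le\Gamma$. From now on, all step indices range over $1,\dots,K$. Put
\begin{equation}\label{eq:sigma}
s_k=\tau_k+(1-\theta_k)\gamma_k,\qquad \sigma_k=s_k+t_{k-1}\in[t_{k-1},2t_k].
\end{equation}

\subsection{The response to two waves}

The \emph{periodic chain} $\widetilde X_K,\dots,\widetilde X_0$ performs the last $K$ steps of the sampler with $\nabla\ln u_{s_k}$ in place of the score in \eqref{eq:theta}. That equation has a unique solution, because $\gamma_k\|\nabla^2\ln u_{s_k}\|_{\rm op}\le Cc_0<1$.

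\begin{lemma}[Analyticity and loss of memory]\label{lem:analytic}
For each $n$ there is a function $A_n(\alpha)$, holomorphic and bounded by $1$ on the complex polydisc $|\alpha_i|<3a$, such that the following holds for real $\alpha$. For every initial law, $|\bE\chi_n(\widetilde X_0)-A_n(\alpha)|\le N^{-4}$. If the phases $(\xi_1\cdot\widetilde X_K,\xi_2\cdot\widetilde X_K)$ are jointly uniform modulo $2\pi$, then $\bE\chi_n(\widetilde X_0)=A_n(\alpha)$.
\end{lemma}

\begin{lemma}[Comparison with the sampler]\label{lem:compare}
For $\alpha\in[-a,a]^2$, we have $|A_{(1,0)}(\alpha)-\alpha_1|+|A_{(1,1)}(\alpha)|\preceq E$.
\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $g$ be holomorphic near the set named below and bounded by $N$ on it.
\begin{enumerate}
\item[(i)] If the set is $\{|z|\le2r\}$ and $|g|\le b$ on $[-r,r]$, then $|g'(0)|\le(m/r)(b+N^{-3})$.
\item[(ii)] If the set is $\{\operatorname{dist}(z,[0,1])\le1/32\}$ and $|g|\le b$ on $[m^{-2},1]$, then $|g(0)|\lesssim b+N^{-3}$.
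\end{enumerate}
\end{lemma}

The first Taylor coefficients of $A_n$ are explicit. Define
\[
J_k(\mu)=\sum_{j>k}2\mu\gamma_je^{-\mu\sigma_j},\qquad I(\mu)=J_0(\mu),\qquad r_k(\mu)=J_k(\mu)-e^{-\mu\sigma_k}.
\]

\begin{lemma}[Response]\label{lem:response}
Let $\nu=\mu_1+\mu_2$ and $c_i=2\mu_i+\kappa$. Then $\partial_{\alpha_1}A_{(1,0)}(0)=I(\mu_1)$, and $\partial_{\alpha_1}\partial_{\alpha_2}A_{(1,1)}(0)$ equals
\begin{align*}
Q(\kappa)=\sum_k\gamma_ke^{-\kappa t_{k-1}}\Big[&c_1e^{-\mu_1\sigma_k}J_k(\mu_2)+c_2e^{-\mu_2\sigma_k}J_k(\mu_1)\\
&+e^{-\nu\sigma_k}\big(\gamma_kc_1c_2-2(\nu+\kappa)(1+\kappa\theta_k\gamma_k)\big)\Big].
\end{align*}
\end{lemma}

Apply Lemma~\ref{lem:interp}(i) with $r=a$ to the bounds of Lemma~\ref{lem:compare}, first in $\alpha_1$ and then, for $A_{(1,1)}$, in $\alpha_2$. Cauchy's estimate supplies the required bound on $\partial_{\alpha_1}A_{(1,1)}(0,\cdot)$. We obtain $|I(\mu_1)-1|+|Q(\kappa)|\preceq E$. For fixed $\mu_1,\mu_2$, the function $Q$ is entire and bounded by $C\Gamma^2$ on $|\kappa|\le2/\Gamma$. Since $1/\Gamma\le\eta$, the same lemma applies in $\kappa$. It also applies to $I-1$ around $\mu=2$, with $r=1/2$. Thus, for all $\mu,\mu_1,\mu_2\in[\eta,3]$,
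\begin{equation}\label{eq:tests}
|I(\mu)-1|+|I'(2)|+|Q'(0)|\preceq E.
\end{equation}

\subsection{A sum of squares}

The next proposition is the core of the proof. Define
\[
\Psi(\nu)=\sum_k\gamma_ke^{-\nu\sigma_k}\big[2\nu(t_k-\theta_k\gamma_k)-1\big].
\]

\begin{proposition}\label{prop:squares}
We have the identity
\begin{equation}\label{eq:square}
Q'(0)=\Psi(\mu_1+\mu_2)-\sum_k\gamma_k\,r_k(\mu_1)\,r_k(\mu_2).
\end{equation}
Moreover, $|\Psi(2\mu)|+\sum_k\gamma_kr_k(\mu)^2\preceq E$ for every $\mu\in[1/16,1]$.
\end{proposition}
\begin{proof}
Let $\Pi_k=J_k(\mu_1)J_k(\mu_2)$. At $\kappa=0$, the $k$-th term of $Q$ is $\Pi_{k-1}-\Pi_k-2\nu\gamma_ke^{-\nu\sigma_k}$. Since $t_0=\Pi_K=0$, summation by parts gives $\sum_kt_{k-1}(\Pi_{k-1}-\Pi_k)=\sum_k\gamma_k\Pi_k$. Differentiating the exponential and the bracket in $Q$, we get
\[
Q'(0)=\sum_k\gamma_k\Big[-\Pi_k+e^{-\mu_1\sigma_k}J_k(\mu_2)+e^{-\mu_2\sigma_k}J_k(\mu_1)+e^{-\nu\sigma_k}\big(2\nu(t_{k-1}+\gamma_k-\theta_k\gamma_k)-2\big)\Big].
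\]
The first three terms in the bracket add up to $e^{-\nu\sigma_k}-r_k(\mu_1)r_k(\mu_2)$. This proves \eqref{eq:square}.

The term $\Psi$ depends only on $\mu_1+\mu_2$. We isolate it by holding this sum fixed and extrapolating one frequency to zero. Fix $\mu\in[1/16,1]$ and set
\[
\tilde r_k(x)=r_k(x)+1-I(x)=1-e^{-x\sigma_k}-\sum_{j\le k}2x\gamma_je^{-x\sigma_j},\qquad
g(z)=\Psi(2\mu)-\sum_k\gamma_k\,r_k(2\mu-\mu z)\,\tilde r_k(\mu z).
\]
Since $\tilde r_k(0)=0$, we have $g(0)=\Psi(2\mu)$. For $z\in[m^{-2},1]$, both $\mu z$ and $2\mu-\mu z$ lie in $[\eta,3]$, and $|r_k|\lesssim\Gamma$ there. So \eqref{eq:tests} and \eqref{eq:square} give $|g(z)|\preceq E$ on this interval.

Now let $z$ be complex and within $1/32$ of $[0,1]$. By \eqref{eq:sigma} and admissibility,
\[
|r_k(2\mu-\mu z)|\lesssim\Gamma e^{-\mu t_{k-1}/2},\qquad |\tilde r_k(\mu z)|\lesssim\Gamma e^{\mu t_k/16}\lesssim\Gamma e^{\mu t_{k-1}/2}.
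\]
Hence $|g(z)|\le C\Gamma^3\le N$, and Lemma~\ref{lem:interp}(ii) gives $|\Psi(2\mu)|\preceq E$. Finally, use \eqref{eq:square} and \eqref{eq:tests} with $\mu_1=\mu_2=\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Case 1: any schedule.} Let $W(\nu)=\sum_k\gamma_k^2e^{-\nu\sigma_k}$. Expanding the square of the sum $I(\mu)$ gives
\[
I(\mu)^2-I(2\mu)=4\mu\sum_k\gamma_ke^{-\mu\sigma_k}r_k(\mu)+4\mu^2W(2\mu).
\]
By \eqref{eq:tests}, Proposition~\ref{prop:squares}, Cauchy--Schwarz and $E\le2$,
\begin{equation}\label{eq:W}
W(2\mu)\preceq\sqrt E\qquad\text{for }\mu\in[1/16,1].
\end{equation}
The steps with $t_{k-1}<1$ number at most $N$, have total length at least $1$, and satisfy $\sigma_k\le30$. Thus $W(2)\gtrsim1/N$. With \eqref{eq:W}, this proves the first claim in \eqref{eq:goal}.

\paragraph{Case 2: unbalanced schedules.} Write $x_k=e^{-\sigma_k}$, $y_k=e^{-2t_k}$ and $D_k=2t_k-\sigma_k\in[0,2\Gamma]$, so that $y_k=x_ke^{-D_k}$. We derive two constraints on the offsets $D_k$. The first is immediate from \eqref{eq:tests} and Proposition~\ref{prop:squares}:
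\begin{equation}\label{eq:first}
\Big|\sum_k\gamma_kx_k^2(D_k-2\theta_k\gamma_k)\Big|=\tfrac12\big|\Psi(2)+\tfrac12I'(2)\big|\preceq E.
\end{equation}

For the second, admissibility and \eqref{eq:W} give $V:=\sum_k\gamma_k^2y_{k-1}\lesssim W(1/8)\preceq\sqrt E$. The definitions imply
\[
(1+2\gamma_k)(J_k(1)-y_k)=J_{k-1}(1)-y_{k-1}+2\gamma_kr_k(1)+(e^{2\gamma_k}-1-2\gamma_k)y_k,
\]
and the last term lies in $[0,2\gamma_k^2y_{k-1}]$. Therefore
\[
|J_k(1)-y_k|\le|I(1)-1|+2\sum_j\gamma_j|r_j(1)|+2V\preceq\sqrt E.
\]
As $x_k=J_k(1)-r_k(1)$, this gives $\sum_k\gamma_k(x_k-y_k)^2\preceq E$. Since $D_kx_k\le(1+D_k)(x_k-y_k)$, it follows that $\sum_k\gamma_kD_k^2x_k^2\preceq E$.

We now compare $I(2)=\sum_k4\gamma_kx_k^2$ with $1-y_K^2=\sum_k(e^{4\gamma_k}-1)y_k^2$. Taylor's theorem in $\gamma_k$ and in $D_k\ge0$ gives
\[
I(2)-1+y_K^2=8\sum_k\gamma_kx_k^2(D_k-\gamma_k)+\mathcal O\Big(\sum_k\big[\gamma_kD_k^2x_k^2+\gamma_k^2D_kx_k^2+\gamma_k^3y_{k-1}^2\big]\Big).
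\]
Fix $b\in(0,1)$. We have $D_k\le b+D_k^2/b$. Separating the cases $\gamma_k\le b$ and $\gamma_k>b$ also gives
\[
\sum_k\gamma_k^3y_{k-1}^2\le e^4b\,W(2)+b^{-1}\sum_k\gamma_k^4y_{k-1}^2\le e^4b\,W(2)+V^2/b.
\]
Using $\gamma_k\le\Gamma$ and $y_K^2\le N^{-3}$, we reach the second constraint,
\begin{equation}\label{eq:second}
\Big|\sum_k\gamma_kx_k^2(D_k-\gamma_k)\Big|\le Cb\,W(2)+b^{-1}E\ln^CN.
\end{equation}

The sums in \eqref{eq:second} and \eqref{eq:first} differ by $\sum_k\gamma_k^2x_k^2(2\theta_k-1)$. Under either condition on the $\theta_k$, this has absolute value at least $2\delta W(2)$. If instead all $\tau_k=t_{k-1}$, then $D_k=(1+\theta_k)\gamma_k$, and the two sums add up to $W(2)$. In each case, taking $b$ to be a small multiple of $\delta$ gives $\delta^2W(2)\preceq E$. Since $W(2)\gtrsim1/N$, the second claim in \eqref{eq:goal} follows. \qed

\section{Proof of the upper bound}\label{app:upper}

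We compare the sampler with a chain that alternates the exact flow with noise, as do \citet{jl}, \citet{jz} and \citet{jzl}. The dimension dependence comes from the next estimate, which is proved in Appendix~\ref{app:aux}.

\begin{lemma}[Regularity of the flow]\label{lem:flow}
Under Assumption~\ref{ass}, let $x(\cdot)$ solve \eqref{eq:flow} with $x(t)\sim p_t$. For every $t>0$,
\[
\|x''(t)\|_2\lesssim\sqrt d\,(L/t)^{3/2},\qquad \|x'''(t)\|_2\lesssim\sqrt d\,(L/t)^{5/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S_k=\nabla\ln p_{t_k}$ and let $F_k$ be the denoiser at step $k$. The map $\gamma_kS_k$ is $\frac18$-Lipschitz, so $F_k$ is the diffeomorphism that sends $w-\frac{\gamma_k}2S_k(w)$ to $w+\frac{\gamma_k}2S_k(w)$. For $k\ge2$, let $\Phi_k$ be the flow of \eqref{eq:flow} from $t_k+\gamma_k$ to $t_{k-1}$.

\emph{Local error.} Fix $k\ge2$, drop the index, and put $\ell=L/t$, so that $\gamma\ell\le Lh\le1/8$. By Taylor's theorem and Lemma~\ref{lem:flow},
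\[
x(t\pm\gamma)=x(t)\mp\tfrac\gamma2S(x(t))+\tfrac{\gamma^2}2x''(t)+e_\pm,\qquad \|e_\pm\|_2\lesssim\gamma^3\ell^{5/2}\sqrt d.
\]
Let $y=x(t)-\frac\gamma2S(x(t))$. Then $(F-\mathrm{id})(y)=\gamma S(x(t))$, and so
\[
F(x(t+\gamma))-x(t-\gamma)=e_+-e_-+(F-\mathrm{id})(x(t+\gamma))-(F-\mathrm{id})(y).
\]
The map $F-\mathrm{id}$ is $2\gamma\ell$-Lipschitz, and $\|x(t+\gamma)-y\|_2\lesssim\gamma^2\ell^{3/2}\sqrt d$. Since $\gamma_{k-1}\ge\gamma_k/2$, we conclude that
\begin{equation}\label{eq:local}
\gamma_{k-1}^{-1}\,\bE_{Y\sim p_{t_k+\gamma_k}}\|F_k(Y)-\Phi_k(Y)\|^2\lesssim d(Lh)^5.
\end{equation}

\emph{Reference chain.} Draw $\bar Y_N\sim p_{t_N+\gamma_N}$, and set $\bar Y_{k-1}=\Phi_k(\bar Y_k)+\sqrt{\gamma_{k-1}}z_{k-1}$ for $k\ge3$. Then $\bar Y_k\sim p_{t_k+\gamma_k}$ for $k\ge2$, and $\bar X_1:=\Phi_2(\bar Y_2)\sim p_{t_1}$. Draw $\bar X_0$ from the posterior given $\bar X_1$. Thus $\bar X_1=\bar X_0+\sqrt{t_1}Z$, with $\bar X_0\sim p_0$ and $Z\sim\cN(0,I)$ independent. Finally, set $\bar Y_1=F_1^{-1}(\bar X_0)$.

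By data processing, $\KL(p_0\|q)$ is at most the KL divergence between the Markov chains $(\bar Y_k)$ and $(Y_k)$, which we expand by the chain rule. By convexity of KL, the initial laws contribute at most $(d+M_2)/(2t_N)$. The transition out of each $k\ge3$ is Gaussian with covariance $\gamma_{k-1}I$ in both chains, and contributes half the left side of \eqref{eq:local}.

\emph{Last transition.} With $\cH$ denoting differential entropy, the remaining contribution is
\begin{equation}\label{eq:last}
\frac{\bE\|\bar Y_1-F_2(\bar Y_2)\|^2}{2t_1}+\frac d2\ln(2\pi t_1)-\cH(\bar X_0\mid\bar X_1)-\bE\ln\det\nabla F_1^{-1}(\bar X_0).
\end{equation}
Integration by parts gives $\bE_{p_t}\|\nabla\ln p_t\|^2=-\bE_{p_t}\Delta\ln p_t\le dL$. By de Bruijn's identity,
\[
\cH(\bar X_0\mid\bar X_1)=\tfrac d2\ln(2\pi et_1)+\cH(p_0)-\cH(p_{t_1})\ge\tfrac d2\ln(2\pi et_1)-\tfrac12dLt_1.
\]
The matrix $\nabla F_1^{-1}$ has the form $(I-\frac{t_1}2\nabla S_1)(I+\frac{t_1}2\nabla S_1)^{-1}$, so its log-determinant is $\mathcal O(dLt_1)$.

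Next, write $\bar Y_1-F_2(\bar Y_2)=U+U'-\sqrt{t_1}Z$, where $U=\bar Y_1-\bar X_0$ and $U'=(\Phi_2-F_2)(\bar Y_2)$. The vector $U$ is a function of $\bar X_0$, hence independent of $Z$, and
\[
\|U\|\le2t_1\|S_1(\bar X_0)\|\le2t_1\big(\|S_1(\bar X_1)\|+L\sqrt{t_1}\|Z\|\big).
\]
So $\|U\|_2^2\lesssim dLt_1^2$. Tweedie's formula gives $\bE[\sqrt{t_1}Z\mid\bar Y_2]=-t_1S_1(\bar X_1)$, which bounds the cross term with $U'$ by $dLt_1^2+\|U'\|_2^2$. Therefore
\[
\bE\|\bar Y_1-F_2(\bar Y_2)\|^2\le dt_1+CdLt_1^2+3\|U'\|_2^2.
\]
The terms $d/2$ cancel in \eqref{eq:last}, which is thus $\mathcal O(dLt_1+d(Lh)^5)$ by \eqref{eq:local} with $k=2$. Adding the contributions proves the theorem.
\end{proof}

\section{Proofs of auxiliary lemmata}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:analytic} -- Analyticity and loss of memory}

Fix a step and drop its index. Its denoiser is $y\mapsto y+\gamma g(y)$, where
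\begin{equation}\label{eq:g}
g(y)=\nabla\ln u_s\big(y+\theta\gamma g(y)\big).
\end{equation}
View both sides as periodic functions of the phases $\vartheta_i=\xi_i\cdot y$. On $|\alpha_i|<3a$, $|\operatorname{Im}\vartheta_i|<4$, the field $\nabla\ln u_s$ is holomorphic, and it and its phase derivatives are $\mathcal O(a)$. Since $\gamma a\le c_0$, fixed-point iteration converges uniformly on $|\operatorname{Im}\vartheta_i|<3$ to a holomorphic solution $g=\mathcal O(a)$. Its Fourier coefficients satisfy $\|\hat g_j\|\le Cae^{-2|j|}$.

Let $\omega=\min\{\gamma\eta/4,1\}$ and expand $e^{\ii\gamma\xi_n\cdot g}=\sum_jb_j\chi_j$. The norm $\sum_j|b_j|e^{|j|}$ is submultiplicative, so
\[
\sum_j|b_j|e^{|j|}\le e^{Ca\gamma|n|}\le e^{\omega|n|}.
\]
The last inequality holds for small $c_0$, because $\gamma\le\Gamma$ and $\eta^{-1}\le\Gamma$. The transition operator $P$ of the step acts by
\[
P\chi_n=\sum_jb_j\,e^{-\gamma\|\xi_{n+j}\|^2/2}\,\chi_{n+j}.
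\]
By \eqref{eq:gap}, the damping factor is at most $e^{-\omega|n+j|}\le e^{-\omega|n|}e^{|j|}$. When $n+j\ne0$, this bound gains a further factor $e^{-\gamma\eta/4}$.

Consequently $P$ has norm at most $1$ on absolutely convergent Fourier series. It fixes constants, and it shrinks the $\ell_1$ norm of the nonconstant coefficients by $e^{-\gamma\eta/4}$. Each $P\chi_n$ is holomorphic in $\alpha$, so by the uniform norm bound $P$ preserves holomorphic dependence on $\alpha$.

Let $A_n$ be the constant coefficient of $P_K\cdots P_1\chi_n$. It is holomorphic and bounded by $1$. The other coefficients have total size at most $e^{-\eta t_K/4}\le N^{-4}$, and their characters have mean zero under uniform phases. \qed

\subsection{Proof of Lemma~\ref{lem:compare} -- Comparison with the sampler}

Run the sampler on $\pi$, and run the periodic chain from $\widetilde X_K=X_K$ with the same noise. By \eqref{eq:pis}, for $s\le2\Gamma$,
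\[
\|\nabla\ln\pi_s(x)\|\le\frac{\|x\|}v+\frac14,\qquad \|\nabla\ln\pi_s(x)-\nabla\ln u_s(x)\|\lesssim\frac{1+\|x\|}v.
\]
The second bound uses $a(1-\rho)\le2c_0/v$. Let $\mathcal G$ be the event that $\|X_0\|\le N^7$ and $\sum_k\sqrt{\gamma_k}\|z_k\|\le N^7$. Since $\bE_\pi\|X\|^2\le4v$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le\err+5N^{-4}$.

Write $X_{k-1}=Y_k+\gamma_kb_k$, where $b_k$ is the score at $w_k=X_{k-1}-(1-\theta_k)\gamma_kb_k$. If $\|X_{k-1}\|\le3N^7$, the first bound above forces $\|b_k\|\le1$. On $\mathcal G$, induction on $k=1,\dots,K$ therefore gives $\|X_k\|\le2N^7+t_k\le3N^7$ and $\|w_k\|\le4N^7$. On this event, the distances $\Delta_k=\|X_k-\widetilde X_k\|$ satisfy
\[
\Delta_{k-1}\le\Delta_k+C\gamma_k\big(N^{-3}+a\Delta_k+a\Delta_{k-1}\big),\qquad \Delta_K=0.
\]
Since $a\sum_k\gamma_k\le c_0$, the discrete Gr\"onwall inequality gives $\Delta_0\lesssim\Gamma N^{-3}$. With Lemma~\ref{lem:analytic} and the definition of $\err$, this yields $|A_n(\alpha)-\bE_\pi\chi_n|\preceq E$ for $|n|\le2$. Finally, \eqref{eq:gap} gives $\bE_\pi\chi_{(1,0)}=\alpha_1+\mathcal O(e^{-\eta v/2})$ and $\bE_\pi\chi_{(1,1)}=\mathcal O(e^{-\eta v/2})$. \qed

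\subsection{Proof of Lemma~\ref{lem:interp} -- Interpolation}

We use two classical inequalities \citep{be}. If a polynomial $P$ of degree $m$ has $|P|\le1$ on $[-1,1]$, then $|P'(0)|\le m$, and $|P(x)|\le(|x|+\sqrt{x^2-1})^m$ for real $|x|\ge1$.

For (i), the Taylor polynomial of degree $m$ approximates $g$ within $N2^{-m}\le N^{-3}$ on $[-r,r]$. Apply the first inequality to it.

For (ii), the domain contains a fixed ellipse with foci $0$ and $1$. By Bernstein's approximation theorem \citep[Theorem 8.2]{tref}, some polynomial $P$ of degree $m$ is within $CNe^{-cm}$ of $g$ on $[0,1]$. This is at most $N^{-3}$ when $C_0$ is large. The second inequality, rescaled to $[m^{-2},1]$, gives $|P(0)|\le(\frac{m+1}{m-1})^m(b+N^{-3})\le9(b+N^{-3})$. \qed

\subsection{Proof of Lemma~\ref{lem:response} -- Response}

Start the periodic chain from uniform phases, which remain uniform when $\alpha=0$. Abbreviate $\chi_1=\chi_{(1,0)}$, $\chi_2=\chi_{(0,1)}$, $\chi_3=\chi_1\chi_2$ and $\xi_3=\xi_1+\xi_2$. Then $\xi_i\cdot\xi_3=c_i$ and $\|\xi_3\|^2=2(\nu+\kappa)$.

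Fix a step $k$, let $Y$ be the input of its denoiser, and put $G_i=e^{-\mu_is_k}$. By \eqref{eq:g},
\[
g=\nabla\ln u_{s_k}+\tfrac12\theta_k\gamma_k\nabla\|\nabla\ln u_{s_k}\|^2+\mathcal O(\|\alpha\|^3).
\]
So the part of $g$ linear in $\alpha$ is $\sum_{i=1}^2\ii\alpha_iG_i\xi_i(\chi_i-\bar\chi_i)$, and the coefficient of $\alpha_1\alpha_2\bar\chi_3$ in $g$ is $\ii\xi_3G_1G_2(1+\kappa\theta_k\gamma_k)$. Also,
\[
\bE\chi_n(\widetilde X_{k-1})=\bE\Big[\chi_n(Y)\Big(1+\ii\gamma_k\xi_n\cdot g(Y)-\tfrac12\gamma_k^2(\xi_n\cdot g(Y))^2\Big)\Big]+\mathcal O(\|\alpha\|^3).
\]

To first order, the denoiser adds $2\mu_i\gamma_kG_i\alpha_i$ to the means of $\chi_i$ and $\bar\chi_i$, for $i=1,2$, and changes no other Fourier coefficient. Noise of variance $\gamma$ multiplies these means by $e^{-\mu_i\gamma}$. Summing over the steps already taken, the first-order part of $\bE\chi_i(Y)$ is $\alpha_i\beta_i$, where
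\[
\beta_i=\sum_{j>k}2\mu_i\gamma_je^{-\mu_is_j}e^{-\mu_i(t_{j-1}-t_{k-1})}=e^{\mu_it_{k-1}}J_k(\mu_i).
\]
The same sum, taken over all steps, gives $\partial_{\alpha_1}A_{(1,0)}(0)=I(\mu_1)$.

At order $\alpha_1\alpha_2$, the expansion shows that the denoiser adds
\[
\gamma_k\big[c_1G_1\beta_2+c_2G_2\beta_1-2(\nu+\kappa)(1+\kappa\theta_k\gamma_k)G_1G_2+\gamma_kc_1c_2G_1G_2\big]
\]
to the mean of $\chi_3$. The remaining noise multiplies this by $e^{-(\nu+\kappa)t_{k-1}}$. Summing over $k$ gives $Q(\kappa)$. \qed

\subsection{Proof of Lemma~\ref{lem:flow} -- Regularity of the flow}

We use only the bound $\|\nabla^2\ln p_u\|_{\rm op}\le L/u$, which is invariant under Brownian scaling. Rescale space by $\sqrt{2L/t}$ and time by $2L/t$. We may then assume that $t=2L$, so the Hessians at times $t$ and $t-\frac12$ have operator norm at most $1$. It remains to show that $\|x''(t)\|_2+\|x'''(t)\|_2\lesssim\sqrt d$.

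\emph{Spatial derivatives.} We claim that, at every point,
\begin{equation}\label{eq:tensor}
\|\nabla^j\ln p_t\|\lesssim\sqrt d\qquad(2\le j\le5).
\end{equation}
The case $j=2$ is immediate. For the others, let $U$ have the law of the forward process at time $t-\frac12$, given its value $y$ at time $t$. This law is $1$-strongly log-concave, so it satisfies the Poincar\'e inequality $\operatorname{Var}\phi(U)\le\bE\|\nabla\phi(U)\|^2$ \citep{bl}. With $\psi(z)=\ln\bE e^{z\cdot U}$, we have $\nabla^j\ln p_t(y)=2^j\nabla^j\psi(0)$ for $j\ge3$.

Consider the Appell polynomials $P_n(u)=\nabla_z^ne^{z\cdot u-\psi(z)}|_{z=0}$ \citep[see, e.g.,][]{at}. They satisfy $P_0=1$ and $\bE P_n(U)=0$ for $n\ge1$. For a symmetric $n$-tensor $B$ with slices $B_i$, we have $\partial_i\langle B,P_n\rangle=n\langle B_i,P_{n-1}\rangle$. Applying the Poincar\'e inequality $n$ times gives $\bE\langle B,P_n(U)\rangle^2\le(n!)^2\|B\|^2$. Differentiating $\partial_i\psi(z)=\bE[U_ie^{z\cdot U-\psi(z)}]$ then yields
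\[
\langle B,\nabla^n\partial_i\psi(0)\rangle=\operatorname{Cov}\big(U_i,\langle B,P_n(U)\rangle\big)\le n!\,\|B\|.
\]
Each of the $d$ slices of $\nabla^{n+1}\psi(0)$ thus has norm at most $n!$, which proves \eqref{eq:tensor}. The same argument shows that all higher derivatives are bounded. By Tweedie's formula, the score has all moments under $p_t$. These facts justify the integrations by parts below.

\emph{Time derivatives.} Write $S=\nabla\ln p_t$ and $H=\nabla S$. Define
\[
\dvg V=\nabla\cdot V+S\cdot V,\qquad \cL=\dvg\nabla,\qquad \sD=\partial_t-\tfrac12S\cdot\nabla,
\]
where $\cL$ and $\sD$ act entrywise on tensors. Along the flow, $x''=-\frac12\sD S$ and $x'''=-\frac12\sD^2S$. The heat equation gives $\partial_tS=\frac12\Delta S+HS$. The product rule then gives $\sD S=\frac12\cL S$ and $\sD\cL\phi=\cL\sD\phi+\dvg(H\nabla\phi)$. Hence
\[
\sD^2S_i=\dvg\big(\tfrac14\nabla\cL S_i+\tfrac12H\nabla S_i\big).
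\]
Since $\nabla\cL\phi=\cL\nabla\phi+H\nabla\phi$, the vector $\sD^2S$ is obtained by applying $\dvg$ to the rows of $\frac14\cL H+\frac34H^2$.

Two integrations by parts under $p_t$ give the Bochner identity
\[
\bE(\dvg V)^2=\bE\operatorname{Tr}[(\nabla V)^2]-\bE[V\cdot HV]\le\|\nabla V\|_2^2+\|V\|_2^2.
\]
Summing over entries, $\|\cL B\|_2\le\|\nabla^2B\|_2+\|\nabla B\|_2$ for a tensor field $B$. With \eqref{eq:tensor}, this bounds the $L^2$ norms of $\cL S$, $\cL H$ and $\cL\nabla H$ by $C\sqrt d$. The first of these is the claim for $x''$.

Finally, $\nabla(\frac14\cL H+\frac34H^2)$ is a linear combination of $\cL\nabla H$ and three contractions of $H$ with one index of $\nabla H$. Each contraction has norm at most $\|H\|_{\rm op}\|\nabla H\|\lesssim\sqrt d$, and $\|H^2\|\le\sqrt d$. One more use of the Bochner identity gives $\|\sD^2S\|_2\lesssim\sqrt d$, which is the claim for $x'''$. \qed

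\end{document}
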